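\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\dm}[1]{\dot{\mathbf{#1}}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fp}{_{\textup{FP}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Stability of a Similarity Matching Network for Principal Component Analysis Without Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minden, Pehlevan, and Chklovskii derived a neural network for Principal Component Analysis (PCA) whose feed-forward and lateral synapses perform gradient descent and ascent on a common objective. Their main theorem says that, if the lateral synapses learn fast enough, the PCA solution is a stable fixed point and every stable fixed point recovers the principal subspace. Its proof locates the roots of a family of cubic characteristic polynomials. Here, we give a simpler proof in which the Jacobian is never written out. We observe that the descent-ascent dynamics are exactly a preconditioned gradient descent on the original similarity matching objective plus a sum of squares. Stability is therefore decided by the second variation of that objective, whose sign is visible term by term. The argument also determines the stability of every fixed point, and gives an explicit range of learning rates that does not depend on the data. We recover the companion theorems on whitening and on iteration-free dynamics as well.
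\end{abstract}

\section{Introduction}
A synapse has access only to the two neurons it connects, and so a model of learning in the brain must explain why many local updates add up to a stable computation. In similarity matching networks \cite{derivation,whydo}, the updates come from a min-max problem in which feed-forward weights descend and lateral weights ascend. Minden, Pehlevan, and Chklovskii \cite{mpc} gave the output neurons distinct weights in the objective, so that each neuron learns one principal component. Their main result \cite[Theorem 1]{mpc} is that, for fast enough lateral learning, this solution is linearly stable and all stable fixed points recover the principal subspace.

However, descent-ascent dynamics need not decrease any obvious quantity, and the known proof is computational. It linearizes the matrix equations, treats perturbations inside and outside the learned subspace separately, and reduces the former to nonsymmetric $3\times3$ blocks. After a similarity transform, it computes their characteristic polynomials and locates the roots by Descartes' rule and an inequality for the cubic discriminant, whose verification is left to the reader.

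In this paper, we replace all of these steps by two identities. The first says that the dynamics are a gradient flow, whose potential is the objective from which the network was derived plus a penalty on the lag of the lateral weights. The second writes the second variation of that objective as a combination of squares. Its coefficients are positive when the neurons carry the leading components in the right order, and otherwise it exhibits a direction of decrease.

The means of finding the potential is not new. Adding a quadratic form in the velocities to a saddle function is the device of Brayton and Moser \cite{bm}, and was used for neural networks by Seung et al.\ \cite{srlh} and for general descent-ascent by Seung \cite{seung}. Our observation is that, for this network, one such combination collapses to the original objective plus squares. The sorting criterion that results is familiar from the work of Brockett \cite{brockett}, and our description of the fixed points starts from the commutation argument of \cite{mpc}.

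The other closely related analyses concern the unweighted network. Pehlevan, Sengupta, and Chklovskii \cite{whydo} prove linear stability by a block computation. Centorrino, Bullo, and Russo \cite{cbr} study convergence with fully separated time scales, subject to two conjectures. Lipshutz and Lipshutz \cite{ll} prove global convergence for equal learning rates; they find a gradient flow on an invariant manifold and take linear stability from \cite{whydo}. General results on time scale separation \cite{fr} reduce stability to the definiteness of a Schur complement, which would remain to be checked. We need none of these results, only calculus and the spectral theorem.

\section{Problem Formulation}
Matrices and vectors are set in bold. We write $\ip{\m A}{\m B}=\tr(\m A^\top\m B)$ for the Frobenius inner product and $\|\cdot\|$ for its norm. A dot denotes a time derivative.

\subsection{Optimization Problems}
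Let $\m X\in\R^{N\times T}$ be the data, let $\m C\equiv\m X\m X^\top$, and let $K\le N$ be the number of output neurons. As in \cite{mpc}, we assume throughout that the leading singular values of $\m X$ satisfy
\begin{equation}\label{eq:gap}
\sigma_1>\dots>\sigma_K>\sigma_{K+1},
\end{equation}
where a missing singular value counts as zero. The first $K$ left singular vectors are the columns of $\m U_K$, and $\m\Sigma_K\equiv\diag(\sigma_1,\dots,\sigma_K)$. We fix $\La=\diag(\lambda_1,\dots,\lambda_K)$ with $\lambda_1>\dots>\lambda_K>0$, and we set $\lambda_j\equiv0$ for $j>K$. The letter $\m S$ stands for any diagonal matrix with diagonal entries $\pm1$.

A matrix of neural filters $\m F\in\R^{K\times N}$ produces the output $\m Y=\m F\m X$. In terms of $\m F$, the weighted objective of \cite{mpc} for Principal Subspace Projection (PSP) reads
\begin{equation}\label{eq:E}
E(\m F)\equiv-2\|\m F\m C\|^2+\sum_{i,j\le K}\frac{(\m F\m C\m F^\top)_{ij}^2}{\lambda_i\lambda_j}.
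\end{equation}
Principal Subspace Whitening (PSW) minimizes the first term alone, subject to $\m F\m C\m F^\top=\La^2$.

\subsection{Dynamical Systems}
As in \cite{mpc}, the state of the network consists of feed-forward weights $\m W\in\R^{K\times N}$ and a symmetric invertible matrix $\m M\in\R^{K\times K}$ of lateral weights, and the filters are $\m F=\m M^{-1}\m W$. With a time constant $\tau>0$, the PSP dynamics are
\begin{equation}\label{eq:psp}
\dm W=\m F\m C-\m W,\qquad \tau\dm M=\m F\m C\m F^\top-\La\m M\La,
\end{equation}
and the PSW dynamics are
\begin{equation}\label{eq:psw}
\dm W=\m F\m C-\m W,\qquad \tau\dm M=\m F\m C\m F^\top-\La^2.
\end{equation}
A fixed point is \emph{stable} if all eigenvalues of the Jacobian have negative real part, and \emph{unstable} if one has positive real part. These notions do not depend on coordinates, and we use $(\m F,\m M)$. Differentiating $\m W=\m M\m F$ turns the first equation of either system into
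\begin{equation}\label{eq:F}
\m M\dm F=\m F\m C-\m M\m F-\dm M\m F.
\end{equation}

We may and do assume that $\m C$ is positive definite. Indeed, the components of the rows of $\m W$ in the kernel of $\m C$ decay at unit rate and enter no other equation. They vanish at fixed points and contribute only the eigenvalue $-1$, so we can restrict to the range of $\m C$, whose dimension is at least $K$ by \eqref{eq:gap}.

\section{Results}
We state three lemmas and the main theorem for PSP, and then turn to the companion results. All proofs are in the appendix.

\subsection{Stability of Dynamical Systems}
We begin by listing the fixed points (cf.\ \cite[Lemma 3]{mpc}).

\begin{lem}\label{lem:fp}
The fixed points of \eqref{eq:psp} are the pairs
\[
\m F\fp=\La[\m u_1\,\cdots\,\m u_K]^\top,\qquad \m M\fp=\diag(c_1,\dots,c_K),
\]
where $\m u_1,\dots,\m u_K$ are any orthonormal eigenvectors of $\m C$ and $c_1,\dots,c_K$ are their eigenvalues.
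\end{lem}

To study one fixed point, we complete its vectors $\m u_i$ to an orthonormal eigenbasis and use that basis for $\R^N$. Then
\begin{equation}\label{eq:basis}
\m C=\diag(c_1,\dots,c_N),\quad \m F\fp=\La\m P,\quad \m P\equiv[\m I\;\;\m 0].
\end{equation}
An \emph{inversion} is a pair $i<j$ with $i\le K$ and $c_i<c_j$. We call the fixed point \emph{sorted} if it has no inversion, that is, if $c_1,\dots,c_K$ are the $K$ largest eigenvalues in decreasing order. By \eqref{eq:gap} these eigenvalues are simple. Hence the sorted fixed points are those with $[\m u_1\,\cdots\,\m u_K]=\m U_K\m S$, and they satisfy $c_i>c_j$ whenever $i<j$ and $i\le K$.

The key step is to add to $E$ a penalty on the residual of the lateral learning rule. Define
\[
\m R\equiv\m F\m C\m F^\top-\La\m M\La,\qquad
\kappa_{ij}\equiv\frac1\tau-\frac1{\lambda_i\lambda_j},
\]
and
\begin{equation}\label{eq:V}
V(\m F,\m M)\equiv E(\m F)+\sum_{i,j\le K}\kappa_{ij}R_{ij}^2.
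\end{equation}

\begin{lem}\label{lem:grad}
At every state, the velocities prescribed by \eqref{eq:psp} satisfy
\begin{equation}\label{eq:grad}
\begin{aligned}
4\,\m M\dm F\m C&=-\nabla_{\m F}V,\\
2\,(\La\dm M\La-\tau\dm M)&=-\nabla_{\m M}V.
\end{aligned}
\end{equation}
\end{lem}

The single condition $\tau<\lambda_K^2$ now does two things. It makes the left-hand side of \eqref{eq:grad} a positive definite operator applied to $(\dm F,\dm M)$ wherever $\m M$ is positive definite, so that the network descends $V$. It also makes every $\kappa_{ij}$ positive, so that minimizing $V$ amounts to minimizing $E$. It remains to expand $E$.

\begin{lem}\label{lem:hess}
In the basis \eqref{eq:basis}, for $\m A\in\R^{K\times N}$ we have
\[
E(\m F\fp+\La\m A)=E(\m F\fp)+H(\m A)+\mathcal O(\|\m A\|^3)
\]
as $\m A\to\m 0$, where
\begin{equation}\label{eq:H}
\begin{aligned}
H(\m A)={}&2\sum_{i\le K,\;j\le N}\lambda_ic_j(\lambda_i-\lambda_j)(c_i-c_j)A_{ij}^2\\
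&+\sum_{i,j\le K}\lambda_i\lambda_jc_ic_j(A_{ij}+A_{ji})^2.
\end{aligned}
\end{equation}
\end{lem}

Reading off the signs in \eqref{eq:H} gives the main theorem.

\begin{thm}\label{thm:psp}
Let $0<\tau<\lambda_K^2$. The points with $\m F\fp=\La\m S\m U_K^\top$ and $\m M\fp=\m\Sigma_K^2$ are stable fixed points of \eqref{eq:psp}, and every other fixed point is unstable. In particular, at every stable fixed point the rows of $\m F\fp$ span the principal subspace of $\m X$.
\end{thm}

This contains both assertions of \cite[Theorem 1]{mpc}, with an explicit bound in place of a sufficiently small $\tau$. It also shows that spanning the principal subspace is not enough for stability, since the components must appear in the order set by $\La$.

The corresponding theorem for whitening \cite[Theorem 2]{mpc} can likewise be decided by one quadratic form. Here $\m M$ is a Lagrange multiplier, and the classical energy argument for primal-dual dynamics \cite{ahu,bgl} takes the place of Lemma \ref{lem:grad}.

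\begin{thm}\label{thm:psw}
Let $\tau>0$ satisfy
\[
\tau<\tau_{ij}\equiv\frac{\lambda_i^2-\lambda_j^2}{\sigma_i^2-\sigma_j^2}\qquad\text{for all } i<j\le K.
\]
The points with $\m F\fp=\La\m S\m\Sigma_K^{-1}\m U_K^\top$ and $\m M\fp=\m\Sigma_K^2$ are stable fixed points of \eqref{eq:psw}, and every other fixed point is unstable.
\end{thm}

\subsection{Iteration-Free Dynamics}
Let $\m M_{\rm d}$ and $\m M_{\rm o}$ be the diagonal and off-diagonal parts of $\m M$. The iteration-free networks of \cite{mpc} are defined wherever $\m M_{\rm d}$ is invertible. They follow \eqref{eq:psp} or \eqref{eq:psw} with the filters
\begin{equation}\label{eq:T}
\m F=\m T\m W,\qquad \m T\equiv\m M_{\rm d}^{-1}-\m M_{\rm d}^{-1}\m M_{\rm o}\m M_{\rm d}^{-1}.
\end{equation}
Theorems \ref{thm:psp} and \ref{thm:psw} pass to these networks by the argument of \cite[Theorems 3 and 4]{mpc}, which we include for completeness.

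\begin{thm}\label{thm:free}
Every fixed point of \eqref{eq:psp} or \eqref{eq:psw} is a fixed point of the corresponding iteration-free system, with the same Jacobian. For PSW, the iteration-free system has no other fixed points.
\end{thm}

\section{Discussion}
We have shown that the PCA fixed points of the weighted similarity matching network are stable because they are nondegenerate minima of a potential that the network descends. The link with the construction of Brayton and Moser \cite{bm} is the identity $V=L-2\|\dm W\|^2+\tau\|\dm M\|^2$, where
\[
L=2\|\m W\|^2-2\ip{\m W}{\m F\m C}-\ip{\m M}{\La\m M\La}
\]
is the saddle function of \cite{mpc}. Our bounds on $\tau$ are sufficient conditions, and we do not claim that they are sharp.

Lemma \ref{lem:grad} is not a local statement, and it does not require distinct weights. For $\La=\m I$ it shows that $V$ is nonincreasing whenever $\m M$ is positive definite and $\tau\le1$. In the normalization of \cite{whydo,ll} this range is $\tau\le1/2$, for which Lipshutz and Lipshutz conjecture global convergence. A global theorem would also require control of trajectories along which $\m M$ approaches a singular matrix. We have not addressed that question, nor the convergence of the online algorithms.

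\begin{thebibliography}{99}

\bibitem{derivation}
C.~Pehlevan, T.~Hu, and D.~B. Chklovskii, ``A Hebbian/anti-Hebbian neural network for linear subspace learning: A derivation from multidimensional scaling of streaming data,'' \emph{Neural Computation}, vol.~27, no.~7, pp.~1461--1495, 2015.

\bibitem{whydo}
C.~Pehlevan, A.~M. Sengupta, and D.~B. Chklovskii, ``Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks?'' \emph{Neural Computation}, vol.~30, no.~1, pp.~84--124, 2018.

\bibitem{mpc}
V.~Minden, C.~Pehlevan, and D.~B. Chklovskii, ``Biologically plausible online principal component analysis without recurrent neural dynamics,'' arXiv:1810.06966, 2018.

\bibitem{bm}
R.~K. Brayton and J.~K. Moser, ``A theory of nonlinear networks. I,'' \emph{Quarterly of Applied Mathematics}, vol.~22, pp.~1--33, 1964.

\bibitem{srlh}
H.~S. Seung, T.~J. Richardson, J.~C. Lagarias, and J.~J. Hopfield, ``Minimax and Hamiltonian dynamics of excitatory-inhibitory networks,'' in \emph{Advances in Neural Information Processing Systems 10}, 1998.

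\bibitem{seung}
H.~S. Seung, ``Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation,'' arXiv:1903.02536, 2019.

\bibitem{brockett}
R.~W. Brockett, ``Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems,'' \emph{Linear Algebra and its Applications}, vol.~146, pp.~79--91, 1991.

\bibitem{cbr}
V.~Centorrino, F.~Bullo, and G.~Russo, ``Similarity matching networks: Hebbian learning and convergence over multiple time scales,'' arXiv:2506.06134, 2025.

\bibitem{ll}
D.~Lipshutz and R.~J. Lipshutz, ``Global stability of a Hebbian/anti-Hebbian network for principal subspace learning,'' arXiv:2601.13170, 2026.

\bibitem{fr}
T.~Fiez and L.~Ratliff, ``Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation,'' arXiv:2009.14820, 2020.

\bibitem{ahu}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

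\bibitem{bgl}
M.~Benzi, G.~H. Golub, and J.~Liesen, ``Numerical solution of saddle point problems,'' \emph{Acta Numerica}, vol.~14, pp.~1--137, 2005.

\end{thebibliography}

\appendices

\section{Proof of the Main Theorem}

\begin{proof}[Demonstration of Lemma \ref{lem:fp}]
The fixed point equations are
\[
\m F\m C=\m M\m F,\qquad \m F\m C\m F^\top=\La\m M\La,
\]
and the listed pairs satisfy them. Conversely, the second equation shows that the invertible matrix $\m M$ is positive definite. Together, the equations show that $(\m M\La\m M)\La=\m F\m C^2\m F^\top$ is symmetric. Thus $\m M\La\m M$ commutes with $\La$, and it is diagonal because the $\lambda_i$ are distinct. Now $\La^{1/2}\m M\La^{1/2}$ is the positive definite square root of the diagonal matrix $\La^{1/2}(\m M\La\m M)\La^{1/2}$, so $\m M$ is diagonal too. Finally, $\m M\m F\m F^\top=\La\m M\La$ gives $\m F\m F^\top=\La^2$, and $\m F\m C=\m M\m F$ says that row $i$ of $\m F$ is an eigenvector of $\m C$ with eigenvalue $M_{ii}$.
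\end{proof}

\begin{proof}[Demonstration of Lemma \ref{lem:grad}]
Put $\m G\equiv\La^{-1}\m F\m C\m F^\top\La^{-1}$, so that $\nabla E=4(\m G\m F-\m F\m C)\m C$. Let $\m Z$ be the symmetric matrix with entries $\kappa_{ij}R_{ij}$. Since $\m R=\tau\dm M$,
\[
\m Z=\dm M-\La^{-1}\m R\La^{-1}=\dm M+\m M-\m G.
\]
The penalty in \eqref{eq:V} has differential
\[
2\ip{\m Z}{d\m R}=4\ip{\m Z\m F\m C}{d\m F}-2\ip{\La\m Z\La}{d\m M}.
\]
Therefore, using \eqref{eq:F} in the first line,
\begin{align*}
\nabla_{\m F}V&=4(\dm M\m F+\m M\m F-\m F\m C)\m C=-4\,\m M\dm F\m C,\\
\nabla_{\m M}V&=-2\La\m Z\La=-2(\La\dm M\La-\tau\dm M).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Demonstration of Lemma \ref{lem:hess}]
For $\m F=\La(\m P+\m A)$ we have $(\m F\m C)_{ij}=\lambda_ic_j(\delta_{ij}+A_{ij})$ and
\[
\frac{(\m F\m C\m F^\top)_{ij}}{\lambda_i\lambda_j}
=c_i\delta_{ij}+c_jA_{ij}+c_iA_{ji}+\sum_{k\le N}c_kA_{ik}A_{jk}.
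\]
On substituting into \eqref{eq:E}, the linear terms $\mp4\sum_i\lambda_i^2c_i^2A_{ii}$ cancel, and the quadratic terms are
\[
2\!\!\sum_{i\le K,\,j\le N}\!\!\lambda_i^2c_j(c_i-c_j)A_{ij}^2
+\!\sum_{i,j\le K}\!\lambda_i\lambda_j(c_jA_{ij}+c_iA_{ji})^2.
\]
We apply the identity
\begin{equation}\label{eq:square}
(px+qy)^2=pq(x+y)^2+(p-q)(px^2-qy^2)
\end{equation}
with $(p,q,x,y)=(c_j,c_i,A_{ij},A_{ji})$. By symmetry in $i$ and $j$, it turns the second sum into the second sum of \eqref{eq:H} minus $2\sum_{i,j\le K}\lambda_i\lambda_jc_j(c_i-c_j)A_{ij}^2$. Since $\lambda_j=0$ for $j>K$, this gives \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psp}]
Take a fixed point, in the basis \eqref{eq:basis}, and let $\mathcal J$ be its Jacobian. The velocities vanish there, so \eqref{eq:grad} gives $\nabla V=0$, and differentiating \eqref{eq:grad} gives
\[
\mathcal D\mathcal J=-\nabla^2V.
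\]
Here $\mathcal D$ multiplies $\delta F_{ij}$ by $4c_ic_j>0$ and $\delta M_{ij}$ by $2(\lambda_i\lambda_j-\tau)>0$. Hence $\mathcal J$ is similar to the symmetric operator $-\mathcal D^{-1/2}(\nabla^2V)\mathcal D^{-1/2}$. The fixed point is thus stable if the Hessian form of $V$ is positive definite, and unstable if that form takes a negative value.

At a critical point, these two properties can be tested in any smooth coordinates. We use $(\m A,\m R)$, which determine $\m F=\m F\fp+\La\m A$ and $\m M=\La^{-1}(\m F\m C\m F^\top-\m R)\La^{-1}$. In them the quadratic part of $V$ is $H(\m A)+\sum\kappa_{ij}R_{ij}^2$ with all $\kappa_{ij}>0$, so only the sign of $H$ matters.

If the fixed point is sorted, every $A_{ij}^2$ with $i\ne j$ has a positive coefficient in the first sum of \eqref{eq:H}, and the second sum is at least $4\sum_i\lambda_i^2c_i^2A_{ii}^2$. So $H$ is positive definite and the fixed point is stable.

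Otherwise there is an inversion $i<j$. Take $A_{ij}=1$, take $A_{ji}=-1$ if $j\le K$, and let all other entries vanish. The second sum of \eqref{eq:H} is then zero and the first is negative, so the fixed point is unstable.
\end{proof}

\section{Proofs of the Companion Theorems}

\begin{proof}[Proof of Theorem \ref{thm:psw}]
The fixed point equations are $\m F\m C=\m M\m F$ and $\m F\m C\m F^\top=\La^2$. They make $\m M\La^2=\m F\m C^2\m F^\top$ symmetric, so $\m M$ is diagonal, and they give $\m M\m F\m F^\top=\La^2$. The fixed points are therefore those of Lemma \ref{lem:fp} with row $i$ of $\m F\fp$ divided by $\sqrt{c_i}$.

In the associated eigenbasis, write $\m F=\La(\m P+\m A)\m C^{-1/2}$ and $\m M=\m M\fp+\m B$. The first-order change of $\m F\m C\m F^\top$ is
\[
\mathcal N\m A\equiv\La(\m A\m P^\top+\m P\m A^\top)\La.
\]
On symmetric matrices the adjoint is $\mathcal N^*\m B=2\La\m B\La\m P$, which is injective. Multiplying \eqref{eq:F} by $2\La$ on the left and $\m C^{1/2}$ on the right, we obtain the linearized system
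\begin{equation}\label{eq:lin}
\mathcal G\dm A=-\mathcal H\m A-\mathcal N^*\m B,\qquad \tau\dm B=\mathcal N\m A.
\end{equation}
Here $\mathcal G\m A\equiv2\La^2\m M\fp\m A$ is positive definite, and
\[
\mathcal H\m A\equiv2\La^2(\m M\fp\m A-\m A\m C)+\tau^{-1}\mathcal N^*\mathcal N\m A
\]
is symmetric, with quadratic form
\[
2\!\!\sum_{i\le K,\,j\le N}\!\!\lambda_i^2(c_i-c_j)A_{ij}^2
+\frac1\tau\sum_{i,j\le K}\lambda_i^2\lambda_j^2(A_{ij}+A_{ji})^2.
\]

Suppose the fixed point is sorted. The entries $A_{ii}$, and $A_{ij}$ with $j>K$, enter this form only as squares with positive coefficients. By \eqref{eq:square} with $(p,q)=(\lambda_i^2,\lambda_j^2)$, each pair $(x,y)=(A_{ij},A_{ji})$ with $i<j\le K$ contributes
\[
\frac{2}{\tau_{ij}}(\lambda_i^2x+\lambda_j^2y)^2
+2\Big(\frac1\tau-\frac1{\tau_{ij}}\Big)\lambda_i^2\lambda_j^2(x+y)^2,
\]
which is positive unless $x=y=0$. So $\mathcal H$ is positive definite. Let $(\m A,\m B)$ be a complex eigenvector of \eqref{eq:lin} with eigenvalue $\mu$. Then $\m A\ne\m 0$, because $\mathcal N^*$ is injective. We take Hermitian inner products of the two equations with $\m A$ and $\m B$ and add the real parts. The coupling terms cancel, leaving
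\[
(\operatorname{Re}\mu)\big(\ip{\m A}{\mathcal G\m A}+\tau\|\m B\|^2\big)=-\ip{\m A}{\mathcal H\m A}<0.
\]
Thus the fixed point is stable.

Suppose instead that there is an inversion $i<j$. The test matrix from the proof of Theorem \ref{thm:psp} has $\mathcal N\m A=\m 0$ and $\ip{\m A}{\mathcal H\m A}=2(\lambda_i^2-\lambda_j^2)(c_i-c_j)<0$. Hence the least eigenvalue of the symmetric operator $\mu\mathcal G+\mathcal H+(\mu\tau)^{-1}\mathcal N^*\mathcal N$ is negative for small $\mu>0$. It is positive for large $\mu$, so for some $\mu>0$ the operator has a null vector $\m A'\neq\m 0$. Then $(\m A',(\mu\tau)^{-1}\mathcal N\m A')$ is an eigenvector of \eqref{eq:lin} with eigenvalue $\mu$, and the fixed point is unstable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Near an invertible diagonal matrix, $\m T=\m M^{-1}+\mathcal O(\|\m M_{\rm o}\|^2)$. The exact and iteration-free vector fields therefore have the same value and Jacobian wherever $\m M$ is diagonal, which includes all fixed points of \eqref{eq:psp} and \eqref{eq:psw}. At a fixed point of the iteration-free PSW system, $\m F=\m T\m F\m C$ and $\m F\m C\m F^\top=\La^2$. So $\m T\La^2=\m F\m F^\top$ is symmetric, and the symmetric matrix $\m T$ is diagonal. By \eqref{eq:T} we get $\m M_{\rm o}=\m 0$, and the point is a fixed point of \eqref{eq:psw}.
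\end{proof}

\end{document}
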